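\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Speed of Synaptic Neural Balance]{The Speed of Synaptic Neural Balance: From Polynomial to Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron whose activation function is positively homogeneous with exponent $c>0$ can be rescaled without changing the function of the network. Baldi, Alexos, Domingo and Rahmansetayesh showed that locally balancing such neurons for an $L_p$ regularizer leads to a unique state, even when $c$ varies among the neurons. We determine the order of the worst-case time needed to bring all the scaling factors within a constant factor of their limits. The networks have $N$ connections, initial weights bounded away from zero and infinity, and exponents in a fixed finite set $C$. They may be recurrent, but have no self-connections or shared weights. For rational exponents there are exactly three regimes. The time is polynomial if $C$ consists of one exponent other than 1. It is doubly exponential if $C$ has several elements and some product of them, with repetitions allowed, equals 1. It is exponential in all other cases. In particular, a mixture of ReLU and squared ReLU neurons can require $2^{2^{\Omega(N)}}$ steps. The lower bounds hold with all initial weights equal to 1, and for every schedule of full or partial balancing operations that do not overshoot. The upper bounds hold for every schedule when time is counted in rounds. For real exponents, the time is governed by how closely their products approach 1. Finally, in a feedforward chain with exponents on both sides of 1, the regularizer itself can exceed its minimum by a polynomial factor for exponentially many steps.
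\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A local rule that produces global order is useful only if the order arrives in a reasonable time. Here we study this issue for the theory of synaptic neural balance of Baldi, Alexos, Domingo and Rahmansetayesh \cite{BADR}. That theory covers bi-power units (BiPUs), whose activation functions satisfy $\phi(\lambda s)=\lambda^c\phi(s)$ for $\lambda>0$. The ReLU has exponent $c=1$, and the squared ReLU, which is used in language models \cite{Primer}, has $c=2$. Multiplying the incoming weights of a BiPU by $\lambda$ and dividing its outgoing weights by $\lambda^c$ preserves the function of the network. To balance the neuron is to choose the $\lambda$ that minimizes $R=\sum_w|w|^p$. Its incoming cost is then $c$ times its outgoing cost. The most general convergence theorem of \cite{BADR} states that, under repeated balancing, the cumulative scaling factors $\Lambda_i$ tend to limits that do not depend on the schedule, for any mixture of exponents. It gives no rate. The following example shows how weak any general rate must be.

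\medskip\noindent
{\bf Basic Example:} Take a chain $v_0\to v_1\to\dots\to v_m$, where $v_0$ is the input and the other units are squared ReLUs. Join each $v_h$, $h\ge1$, to the output by its own tail of three ReLUs. Add two ReLUs $u,u'$ with connections $v_m\to u$, $u\to u'$, $u'\to u$, and from $u$ to the output. Set all the weights to 1, take $p=2$, and write $x_i=2\log\Lambda_i$.

Let $X_h$ be the limit of $x_{v_h}$, with $X_0=0$. In the limit, the four connections of tail $h$ have equal costs, with product $\E^{-2X_h}$. Balance at $v_h$ thus gives $\E^{X_h-2X_{h-1}}\ge2\E^{-X_h/2}$, or $X_h\ge\frac43X_{h-1}+\frac23\log2$. Balance at $u$ and $u'$ shows that the limit of $x_u$ is $X_m$, and
\[
\E^{X_m}\ge 4^{(4/3)^m-1}.
\]
On the other hand, suppose that $x_u,x_{u'}\le s$ at some time. Balancing $u'$ sets $x_{u'}=x_u$. Balancing $u$ gives $\E^{2x_u}\le \E^s(\E^s+1)\le(\E^s+\frac12)^2$. So $\E^{x_u}\le1+t/2$ after $t$ operations, in whatever order they are made. For $m=24$ the network has 98 hidden neurons, and more than $10^{598}$ operations are needed before $\Lambda_u$ reaches half of its limit.

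\medskip
Earlier analyses of balancing concern the exponent $c=1$. Convergence for ReLU networks is studied in \cite{Stock,Saul,LNV}. After the visible units are merged, the algorithm is Osborne's matrix balancing iteration \cite{Osborne} with one index held fixed. Polynomial bounds are known for that iteration and its variants \cite{ORY17,ORY18,AP,CAD}. They measure the time until the imbalance is small, which is different from the time until the limit is near. The closest lower bound is due to Ostrovsky, Rabani and Yousefi \cite{ORY17}: on a $4\times4$ matrix, every schedule needs $\Omega(\epsilon^{-1/2})$ operations to reach imbalance $\epsilon$. Their matrix consists of weakly coupled 2-cycles, and the loop in our example uses the same idea. Exponentially large balancing factors for $c=1$ go back to \cite{KKS}. Doubly exponential factors are known in other geometric programs, such as the scaling of three-dimensional arrays \cite{FR}. We know of no earlier bound on the time of BiPU balancing.

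The example raises several questions. Is doubly exponential the worst that can happen? Is the delay caused by the squared ReLUs, by the ReLUs, or by their mixture? Does it require recurrence? Can a delay be seen in the value of $R$? Consider networks with $N$ connections, no self-connections or shared weights, initial weights bounded away from zero and infinity, and exponents in a fixed finite set $C$. Call $C$ \emph{resonant} if a nonempty product of its elements, with repetitions allowed, equals 1. For rational $C$, we prove that the worst-case number of rounds needed to bring every $\Lambda_i$ within a constant factor of its limit is as follows. (In a round, each neuron is balanced at least once.)
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
 & not resonant & resonant\\ \hline
one exponent & $O(N^2\log N)$, e.g.\ $\{2\}$ & $2^{\Theta(N)}$, only $\{1\}$\\ \hline
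several exponents & $2^{\Theta(N)}$, e.g.\ $\{2,3\}$, $\{2,\frac13\}$ & $2^{2^{\Theta(N)}}$, e.g.\ $\{2,1\}$, $\{2,\frac12\}$\\ \hline
\end{tabular}
\end{center}
Thus mixing exponents costs one exponential, and resonance costs another. The lower bound for $C=\{1\}$ combines the ideas of \cite{KKS,ORY17} and is included to complete the table. Theorem~\ref{thm:main} treats arbitrary real exponents, and shows that feedforward networks never need more than exponential time. Theorem~\ref{thm:chain} gives a feedforward network in which the value of $R$ stalls for exponential time.

\section{Scaling and Balancing with Mixed Exponents}

\subsection{Networks and States}
Fix $p>0$, $B\ge0$, and a finite nonempty set $C\subset(0,\infty)$. Let $q=\max_{c\in C}\max(c,1/c)$. The letter $K$ denotes a constant that depends only on $C$ and $B$, and may change from one occurrence to the next. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

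\begin{definition}{(Admissible Network)}
An architecture is a directed graph without self-connections or parallel connections, with input units (sources, including any bias unit), output units (sinks), and $n\ge1$ hidden neurons. Each hidden neuron $i$ has an exponent $c_i\in C$, can be reached from an input, and can reach an output. Each of the $N$ connections touches a hidden neuron. Initial weights are admissible if $\E^{-B}\le|w_e|^p\le\E^B$ for every connection $e$.
\end{definition}

Note that $n\le N$, and that unit weights are always admissible. A \emph{state} is a vector $x\in\R^n$, where $x_i=p\log\Lambda_i$. For visible (input and output) units we set $x_i=0$ and $c_i=1$. In state $x$, the connection $e=(j\to i)$ has cost
\[
f_e(x)=|w_e|^p\E^{z_e(x)},\qquad z_e(x)=x_i-c_jx_j,
\]
and $R(x)=\sum_ef_e(x)$. Along a directed walk $i_0\to\dots\to i_m$, in which $e_h$ enters $i_h$, we have:
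\begin{equation}\label{eq:path}
x_{i_m}=(c_{i_0}\cdots c_{i_{m-1}})\,x_{i_0}+\sum_{h=1}^m(c_{i_h}\cdots c_{i_{m-1}})\,z_{e_h}(x).
\end{equation}
Put $Z=\log N+2B$. If $R(x)\le R(0)$, then every cost is at most $N\E^B$. Applying \eqref{eq:path} to a simple path from an input to $i$, and to one from $i$ to an output, gives:
\begin{equation}\label{eq:level}
R(x)\le R(0)\quad\Longrightarrow\quad z_e(x)\le Z\ \text{ for all }e,\quad\text{and}\quad\|x\|\le Nq^NZ.
\end{equation}
By \eqref{eq:path}, the linear map $x\mapsto(z_e(x))_e$ is injective. Hence $R$ is strictly convex, and by \eqref{eq:level} it has a unique minimizer $x^*$.

Let $I_i(x)$ and $O_i(x)$ be the total incoming and outgoing costs of neuron $i$. Then $\partial_iR=I_i-c_iO_i$, and $i$ is \emph{balanced} when $I_i=c_iO_i$. Balancing $i$ replaces $x_i$ by
\begin{align}
T_i(x)&=x_i+\frac1{1+c_i}\log\frac{c_iO_i(x)}{I_i(x)}\label{eq:T1}\\
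&=\frac1{1+c_i}\Bigl(\log c_i+\log\!\sum_{e=(i\to k)}\!|w_e|^p\E^{x_k}-\log\!\sum_{e=(j\to i)}\!|w_e|^p\E^{-c_jx_j}\Bigr).\label{eq:T2}
\end{align}
The only fixed point of $T$ is $x^*$. Equation \eqref{eq:T2} shows that $T$ is \emph{monotone}: $x\le y$ implies $T(x)\le T(y)$.

\subsection{Schedules}

\begin{definition}{(Steps and Rounds)}
A step replaces $x$ by any $x'$ such that, for every $i$, $x_i'$ lies in the closed interval between $x_i$ and $T_i(x)$. It balances $i$ if $x'_i=T_i(x)$. A schedule is a sequence of steps starting at $x=0$. A round is a block of consecutive steps in which every hidden neuron is balanced at least once.
\end{definition}

This includes stochastic, cyclic, greedy, independent layer-wise and fully parallel balancing, as well as partial balancing that does not overshoot. In the basic stochastic algorithm each step balances one uniformly random neuron, so a round takes at most $n(1+\log n)$ steps on average.

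\begin{remark}[Reversal]\label{rem:dual}
Reverse all the connections, exchange inputs and outputs, and replace $c_i$ by $1/c_i$ and $x_i$ by $-c_ix_i$. Every $z_e$ is unchanged, and so is $R$. Since $T_i$ minimizes $R$ along coordinate $i$, steps correspond to steps. Thus $C$ may be replaced by $1/C=\{1/c:c\in C\}$, while distances between states change by a factor of at most $q$.
\end{remark}

\section{Amplifiers}

We first build subnetworks that force a large value of $x^*$ at one neuron. A \emph{driver} is a feedforward subnetwork with a distinguished neuron $v$. It is attached to the other hidden neurons only by connections leaving $v$. It has \emph{height} $X$ if $x_v^*\ge X$ for all admissible weights, whatever is attached.

\begin{proposition}{(Amplification)}\label{prop:amp}
For every $m\ge2$ there is a driver with at most $Km$ connections, with $c_v\ge1$, and with the following height:
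\begin{enumerate}
\item $g^m$, for a constant $g=g(C)>1$, if $|C|\ge2$ and $\max C>1$;
\item $m$, if $C=\{1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $a=\min C$ and $b=\max C$. Since $a<b$ and $\frac1b\sum_{l\ge0}b^{-l}=\frac1{b-1}$, there is an integer $L\ge1$ such that
\[
\beta=\frac1b\sum_{l=0}^La^{-l}>\frac1{b-1},\qquad\text{or equivalently}\qquad g=\frac{b\beta}{1+\beta}>1.
\]
Connect an input to a chain $v_0\to\dots\to v_m=v$ of neurons of exponent $b$. Connect $v_0$ to $M$ output units, where $M$ is a constant chosen below. Join each $v_h$, $h\ge1$, to an output by its own tail of $L$ neurons of exponent $a$. Every hidden neuron of this driver has a single incoming connection. We evaluate all quantities at $x^*$ and write $X_h=x^*_{v_h}$.

Balance at $v_0$ gives $\E^{B+X_0}\ge M\E^{-B-bX_0}$, so $X_0\ge(\log M-2B)/(1+b)$. For $h\ge1$, let $e$ be the connection entering $v_h$, and let $e_0,\dots,e_L$ be the connections of its tail. The balance equations give $f_{e_l}\le f_e/(ba^l)$. Therefore $z_{e_l}\le z_e+K_0$, where $K_0=2B+L\log q$. By \eqref{eq:path},
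\[
X_h=-\sum_{l=0}^L\frac{z_{e_l}}{ba^l}\ge-\beta\,(X_h-bX_{h-1}+K_0),
\]
and so $X_h\ge gX_{h-1}-K_0$. Choose $M$ so that $X_0\ge1+K_0/(g-1)$. By induction, $X_h\ge g^h+K_0/(g-1)$.

(2) Join an input to $v$ by a path of $m$ connections. Join $v$ to an output by $M=\lceil\E^{2B+2}\rceil$ internally disjoint paths of $m$ connections each. At $x^*$ the cost is constant along each path. If it equals $f$ on the incoming path, then it is at most $f/M$ on some outgoing path. Equation \eqref{eq:path} gives $x_v^*\ge m(\log f-B)$ and $x_v^*\ge m(\log M-\log f-B)$. Averaging these gives $x_v^*\ge m$.
\end{proof}

\section{Loops}

A large limit does not by itself imply slow convergence, because a single step can be long. We now attach a structure that must follow the driver in the limit, but whose speed is bounded regardless of what the driver does.

\begin{definition}{(Loop)}
A loop consists of $k\ge2$ hidden neurons $1\to2\to\dots\to k\to1$, an entry connection from the neuron $v$ of a driver to neuron 1, and an exit connection from neuron 1 to an output. Its neurons have no other connections. Its gain is $\Gamma=c_1\cdots c_k$.
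\end{definition}

Let $f_i$ be the cost of the connection from $i$ to $i+1$, where $k+1$ stands for 1. Let $f_{\rm in}$ and $f_{\rm out}$ be the costs of the entry and the exit. In any state in which neurons $2,\dots,k$ are balanced, $f_{i-1}=c_if_i$ for $2\le i\le k$, and so:
\begin{equation}\label{eq:gain}
c_1f_1=\Gamma f_k.
\end{equation}

\begin{proposition}{(The Loop Follows the Driver)}\label{prop:follow}
If $\Gamma\ge1$, then $(1+c_1)x_1^*\ge c_vx_v^*-2B-\log q$.
\end{proposition}

\begin{proof}
Balance at neuron 1 reads $f_{\rm in}+f_k=c_1f_1+c_1f_{\rm out}$. By \eqref{eq:gain}, $f_{\rm in}\ge c_1f_{\rm out}$. Taking logarithms gives $B+x_1^*-c_vx_v^*\ge\log c_1-B-c_1x_1^*$.
\end{proof}

\begin{proposition}{(The Loop Is Slow)}\label{prop:slow}
Let $\Gamma\ge1$, $S=x_1^*$, and $Q_k=2kq^k(2B+k\log q)$. Assume that $S\ge4q$ and $q^{-k}S/4\ge2B+Q_k$. Then every schedule needs at least
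\begin{equation}\label{eq:slow}
\frac{S/4}{\log\Gamma+\exp(-q^{-k}S/4)}
\end{equation}
steps to reach a state with $x_1\ge S-q$.
\end{proposition}

\begin{proof}
We construct a moving barrier. For $s\ge0$, let $y(s)$ be the assignment to the loop with $y_1=y_{k+1}=s$ for which neurons $2,\dots,k$ are balanced. To compute it, put $\zeta_i=y_{i+1}-c_iy_i$. The balance equations say that $\zeta_i=\zeta_1+d_i$, where $d_i$ does not depend on $s$ and $|d_i|\le2B+k\log q$. Let $G_i=c_1\cdots c_i$ and $\sigma_i=\sum_{h\le i}1/G_h$. Then $y_{i+1}/G_i=s+\sum_{h\le i}\zeta_h/G_h$, and the condition $y_{k+1}=s$ determines $\zeta_1$. With the weighted mean $\bar d=\sigma_k^{-1}\sum_{h\le k}d_h/G_h$, we obtain:
\[
y_{i+1}(s)=G_i\Bigl(1-\frac{\sigma_i}{\sigma_k}\Bigl(1-\frac1\Gamma\Bigr)\Bigr)s+\sum_{h\le i}\frac{G_i}{G_h}(d_h-\bar d).
\]
The coefficient of $s$ is at least $G_i/\Gamma\ge q^{-k}$. Thus each $y_i(s)$ increases with $s$, and
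\begin{equation}\label{eq:barrier}
y_i(s)\ge q^{-k}s-Q_k.
\end{equation}

Suppose that a state $x$ satisfies $x\le y(s)$ on the loop, its other coordinates being arbitrary. Let $\tilde x$ be obtained from $x$ by raising the loop coordinates to $y(s)$. For $2\le i\le k$, monotonicity gives $T_i(x)\le T_i(\tilde x)=y_i(s)$. For neuron 1, evaluate the costs at $\tilde x$, drop $f_{\rm in}$ from \eqref{eq:T1}, and use \eqref{eq:gain}:
\[
T_1(x)\le T_1(\tilde x)\le s+\frac1{1+c_1}\log\frac{c_1(f_1+f_{\rm out})}{f_k}\le s+\log\Gamma+\frac{f_{\rm out}}{f_1}.
\]
Since $f_{\rm out}/f_1\le\E^{2B-y_2(s)}$, this is at most $s+\Delta(s)$, where
\[
\Delta(s)=\log\Gamma+\exp(2B+Q_k-q^{-k}s).
\]
After any step, the loop therefore lies below $y(s+\Delta(s))$. As $\Delta$ is decreasing, after $t$ steps it lies below $y(s+t\Delta(s))$. In particular, $x_1\le s+t\Delta(s)$.

Take $s=S/2$. By \eqref{eq:barrier} and the assumptions, $y(s)\ge0$, so the barrier lies above the initial state. Moreover, $\Delta(s)$ is at most the denominator of \eqref{eq:slow}. Reaching $S-q$ requires $t\Delta(s)\ge S/2-q\ge S/4$.
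\end{proof}

\section{Network Balance: Upper Bounds}

We now show that large limits and cycles of gain close to 1 are the only sources of delay. The following two quantities measure these effects.

\begin{definition}{(Radius and Gap)}
A network has radius $D\ge1$ if there are states $x^-\le0\le x^+$ with $T(x^-)\ge x^-$, $T(x^+)\le x^+$ and $\|x^\pm\|\le D$. Given $D$, it has gap $\gamma\in(0,1]$ if
\begin{equation}\label{eq:gap}
\sum_ef_e(x)\,z_e(u)^2\ge\gamma\sum_iI_i(x)\,u_i^2\qquad\text{for all }u\in\R^n
\end{equation}
whenever $\|x\|\le D$ and $\|T(x)-x\|\le\gamma$. As usual, $u$ is zero on visible units.
\end{definition}

The gap is required only at nearly balanced states. Nevertheless, it controls the whole trajectory.

\begin{proposition}{(Global Rate)}\label{prop:rate}
In an admissible network with radius $D$ and gap $\gamma$, for $0<\epsilon\le1$, every schedule satisfies $\|x-x^*\|\le\epsilon$ after $K\gamma^{-1}\bigl(ND+\log\frac1{\gamma\epsilon}\bigr)$ rounds.
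\end{proposition}

\begin{proof}
We begin with the standard comparison for asynchronous monotone iterations \cite{BT}. Suppose that $x\le y$ and $T(y)\le y$. Every step preserves $x\le y$. A step that balances $i$ gives $x_i\le T_i(y)$, and later steps preserve this too. Thus $x\le T(y)$ after a round, and $T(T(y))\le T(y)$. The same holds from below. After $t$ rounds, therefore, $T^t(x^-)\le x\le T^t(x^+)$. Both bounding sequences are monotone and stay between $x^-$ and $x^+$, so both converge to $x^*$.

Let $x^t$ be either sequence. Put $u^t=|x^{t+1}-x^t|$ coordinatewise, and $\eta_t=(1+q)\|u^t\|$. Because the sequence is monotone,
\begin{equation}\label{eq:variation}
\sum_t\eta_t\le2(1+q)nD.
\end{equation}
By \eqref{eq:T2}, the Jacobian of $T$ is the nonnegative matrix $J$ given by
\[
(J(x)u)_i=\frac1{1+c_i}\Bigl(\sum_{e=(i\to k)}\frac{f_e(x)}{O_i(x)}u_k+\sum_{e=(j\to i)}\frac{f_e(x)}{I_i(x)}c_ju_j\Bigr).
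\]
The vector $u^{t+1}$ is the average of $J(x)u^t$ over the segment from $x^t$ to $x^{t+1}$. On this segment, each cost is within a factor $\E^{\eta_t}$ of its value at $x^t$. By \eqref{eq:T1}, $c_iO_i$ is within a factor $\E^{\eta_t}$ of $I_i$ at $x^t$. Consequently $0\le u^{t+1}\le\E^{3\eta_t}P_tu^t$, where, with all costs evaluated at $x^t$,
\[
(P_tu)_i=\frac1{\pi_i^t}\Bigl(\sum_{e=(i\to k)}c_if_eu_k+\sum_{e=(j\to i)}c_jf_eu_j\Bigr),\qquad\pi_i^t=(1+c_i)I_i.
\]
The matrix $P_t$ is nonnegative, and self-adjoint for $\langle u,u'\rangle_t=\sum_i\pi_i^tu_iu_i'$. Its operator norm for this inner product is thus its largest Rayleigh quotient. Now
\[
\langle u,P_tu\rangle_t=2\!\!\sum_{e=(j\to i)}\!\!c_jf_eu_iu_j=\sum_i(I_i+c_i^2O_i)u_i^2-\sum_ef_ez_e(u)^2,
\]
and $I_i+c_i^2O_i\le\E^{\eta_t}\pi_i^t$. Put $\gamma'=\gamma/(1+q)$. If $\|u^t\|\le\gamma$, then \eqref{eq:gap} bounds the norm by
\[
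\E^{\eta_t}-\gamma'\le\exp(\eta_t-\gamma'\E^{-\eta_t})\le\exp(2\eta_t-\gamma').
\]
Otherwise $\eta_t\ge\gamma'$, and the norm is at most $\E^{\eta_t}\le\exp(2\eta_t-\gamma')$. Finally, $\pi^{t+1}\le\E^{\eta_t}\pi^t$. So in all cases the quantity $V_t=\langle u^t,u^t\rangle_t^{1/2}$ satisfies
\[
V_{t+1}\le\exp(6\eta_t-\gamma')\,V_t.
\]
We have $|\log\pi_i^t|\le K(D+\log N)$ and $\|u^0\|\le2D$. With \eqref{eq:variation}, this yields $\|u^t\|\le\exp(KND-\gamma't)$. Summing over later times gives $\|x^t-x^*\|\le(2/\gamma')\exp(KND-\gamma't)$.
\end{proof}

\begin{proposition}{(Radius)}\label{prop:radius}
An admissible network has radius:
\begin{enumerate}
\item $\E^{KN}$ in all cases;
\item $KN$ if $C=\{1\}$;
\item $KN\log N$ if $C=\{c\}$ with $c\ne1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $x^+$ and $x^-$ minimize $R$ over $\{x\ge0\}$ and $\{x\le0\}$. Then $\nabla R(x^+)\ge0$ and $\nabla R(x^-)\le0$. By \eqref{eq:T1}, these are the required inequalities for $T$. Since $R(x^\pm)\le R(0)$, the bound follows from \eqref{eq:level}.

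(2) Use the same states. Since $z_e\le\E^{z_e}\le\E^Bf_e$, the sum of the $z_e$ along any simple path is at most $\E^BR(0)\le N\E^{2B}$. Apply \eqref{eq:path} to paths from an input and to an output.

(3) We first bound $\|x^*\|$. By Remark~\ref{rem:dual}, we may assume for this that $c>1$. If $j$ minimizes $x_j^*$ and $x_j^*<0$, any connection $e$ leaving $j$ gives $(1-c)x_j^*\le z_e(x^*)\le Z$. Hence $x_i^*\ge-Z/(c-1)$ for all $i$.

Next let $d$ be the maximum of $x_i^*-x_j^*$ over all connections, attained at $e=(j\to i)$. If $i$ is an output, then $d\le Z/(c-1)$. Otherwise, let $e'=(i\to k)$ be the costliest connection leaving $i$. Balance gives $cNf_{e'}\ge f_e$, and so
\[
-Z-\log c\le z_{e'}(x^*)-z_e(x^*)=(x_k^*-x_i^*)-c(x_i^*-x_j^*)\le(1-c)d.
\]
In both cases $d\le(Z+\log c)/(c-1)$. Following a simple path from an input gives $\|x^*\|\le KN\log N$.

With a single exponent, \eqref{eq:T2} shows that $T(x+s\mathbf 1)\le T(x)+s\mathbf 1$ and $T(x-s\mathbf 1)\ge T(x)-s\mathbf 1$ for $s\ge0$. So we can take $x^\pm=x^*\pm\|x^*\|\mathbf 1$.
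\end{proof}

\begin{proposition}{(Gap)}\label{prop:gap}
An admissible network with radius $D$ has gap:
\begin{enumerate}
\item $\E^{-K(N+D)}$ in all cases;
\item $\E^{-KN}\rho^2$, if $0<\rho\le1$ and the product $\Gamma$ of the exponents on every simple directed cycle satisfies $|\log\Gamma|\ge\rho$;
\item $1/K$ if $C=\{c\}$ with $c\ne1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By \eqref{eq:path}, $u_i^2\le Nq^{2N}\sum_ez_e(u)^2$ for every $i$. If $\|x\|\le D$, then $|\log f_e(x)|\le B+(1+q)D$ for every $e$. Together these give \eqref{eq:gap}.

(2) Suppose that $\|T(x)-x\|\le1$, so that $I_j\ge O_j/K$ at every hidden neuron. Starting at $i$, walk backwards, always along the costliest incoming connection. Stop on reaching an input or a neuron already visited. The connection $e$ chosen at a neuron $j$ has cost at least $I_j$ divided by the in-degree of $j$. If its origin $j'$ is hidden, then $I_{j'}\ge f_e/K$. The product of the in-degrees of distinct neurons is at most $\E^N$. Hence every chosen connection has $f_e\ge\E^{-KN}I_i$.

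Let $\zeta$ be the maximum of $|z_e(u)|$ over the chosen connections, and let $j$ be the unit where the walk stops. If $j$ is an input, then $u_j=0$. Otherwise the walk has closed a simple cycle through $j$, and \eqref{eq:path} gives $|1-\Gamma|\,|u_j|\le Nq^N\zeta$, where $|1-\Gamma|\ge\rho/2$. In both cases, \eqref{eq:path} applied from $j$ to $i$ gives $|u_i|\le\E^{KN}\zeta/\rho$. Therefore
\[
I_iu_i^2\le\E^{KN}\rho^{-2}\sum_ef_ez_e(u)^2,
\]
and it remains to sum over $i$.

(3) The triangle inequality in the Euclidean norm with weights $f_e$ gives
\[
\Bigl(\sum_ef_ez_e(u)^2\Bigr)^{1/2}\ge\Bigl|\Bigl(\sum_iI_iu_i^2\Bigr)^{1/2}-\Bigl(\sum_ic^2O_iu_i^2\Bigr)^{1/2}\Bigr|.
\]
If $\|T(x)-x\|\le\gamma$, then every ratio $c^2O_i/I_i$ is within a factor $\E^{(1+c)\gamma}$ of $c$. For small enough $\gamma$, depending only on $c$, the right-hand side is at least $\frac12|1-\sqrt c\,|\,(\sum_iI_iu_i^2)^{1/2}$.
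\end{proof}

\section{Convergence Time of Balancing Algorithms}

\subsection{Notation}
Call a state \emph{close} if $\|x-x^*\|\le1$, that is, if every $\Lambda_i$ is within a factor $\E^{1/p}$ of its limit. Consider all the architectures with at most $N$ connections and exponents in $C$. We use two measures of time.
\begin{itemize}
\item $\tau^-(N)$ is the largest $t$ for which some architecture needs at least $t$ steps to reach a close state, for \emph{all} admissible weights and \emph{all} schedules.
\item $\tau^+(N)$ is the smallest $t$ for which the state is close after $t$ rounds, for all architectures, admissible weights and schedules.
\end{itemize}
A fully parallel step is a round, so $\tau^-(N)\le\tau^+(N)$. The arithmetic of $C$ enters through the following functions of $s\ge1$, where $1/0=\infty$:
\begin{align*}
\rho(s)&=\min\bigl(\{1\}\cup\{|\log(c_1\cdots c_k)|:1\le k\le s,\ c_1,\dots,c_k\in C\}\bigr),\\
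H(s)&=\E^s\min\bigl\{1/\rho(s),\ \exp(\E^s)\bigr\}.
\end{align*}
Neither function changes when $C$ is replaced by $1/C$.

\subsection{The Three Regimes}

\begin{theorem}{(Speed of Balancing)}\label{thm:main}
There are constants $\alpha,A>0$, depending only on $C$ and $B$, such that the following hold for all sufficiently large $N$.
\begin{enumerate}
\item If $C=\{c\}$ with $c\ne1$, then $\tau^+(N)\le AN^2\log N$.
\item If $C=\{1\}$, then $\E^{\alpha N}\le\tau^-(N)\le\tau^+(N)\le\E^{AN}$.
\item If $|C|\ge2$, then $H(\alpha N)\le\tau^-(N)\le\tau^+(N)\le H(AN)^3$.
\end{enumerate}
For every $C$, admissible feedforward networks are close after $\E^{AN}$ rounds.
\end{theorem}

\begin{proof}
For the upper bounds, we insert Propositions \ref{prop:radius} and \ref{prop:gap} into Proposition~\ref{prop:rate} with $\epsilon=1$. In case (1), $D=KN\log N$ and $\gamma=1/K$. In case (2), $D=KN$ and $\gamma=\E^{-KN}$. A feedforward network has no cycles, so $D=\E^{KN}$ and $\gamma=\E^{-KN}$. In case (3), $D=\E^{KN}$, and the better of the first two gaps satisfies
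\[
1/\gamma\le\min\bigl\{\exp(\E^{KN}),\ \E^{KN}\rho(N)^{-2}\bigr\}\le H(KN)^2.
\]
The remaining factor $K(ND+\log(1/\gamma))$ is at most $H(AN)$ when $A$ is large.

For the lower bound in case (2), attach a loop of length 2 to the driver of Proposition~\ref{prop:amp}(2), with $m$ proportional to $N$. By Proposition~\ref{prop:follow}, $S=x_1^*\ge N/K$. Here $q=\Gamma=1$, so Proposition~\ref{prop:slow} gives at least $\E^{S/4}$ steps.

In case (3), let $\alpha\le1/3$ be a constant to be fixed. Choose a nonempty list of at most $\alpha N$ exponents whose product $\Gamma$ minimizes $|\log\Gamma|$. If the list has length 1, write it twice. Its length $k$ and product $\Gamma$ now satisfy
\[
2\le k\le\alpha N,\qquad|\log\Gamma|\le K_1\,\rho(\alpha N),\qquad\text{where }K_1=2\max(1,\log q).
\]
Passing to $1/C$ if necessary, we can assume that $\Gamma\ge1$ and $\max C>1$. Indeed, $\Gamma>1$ forces $\max C>1$; and if $\Gamma=1$, then one of $C$ and $1/C$ has an element above 1. By Remark~\ref{rem:dual}, it suffices to bound the time needed to come within distance $q$ of $x^*$.

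Take the longest driver from Proposition~\ref{prop:amp}(1) with at most $N/2$ connections, and attach a loop with the chosen exponents. The result has at most $N$ connections. By Proposition~\ref{prop:follow}, $S\ge\E^{\alpha_0N}$ for large $N$, where $\alpha_0>0$ does not depend on $\alpha$. Fix $\alpha$ with $\alpha(1+2\log q)<\alpha_0$. Since $Q_k\le KN^2q^{\alpha N}$, for large $N$ we have
\[
q^{-k}S/4\ge\max\{2B+Q_k,\ \E^{\alpha N}\}\qquad\text{and}\qquad S/4\ge(K_1+1)\E^{\alpha N}\ge q.
\]
By Proposition~\ref{prop:slow}, the number of steps is at least
\[
\frac{(K_1+1)\,\E^{\alpha N}}{K_1\,\rho(\alpha N)+\exp(-\E^{\alpha N})}\ge H(\alpha N).\qedhere
\]
\end{proof}

\begin{corollary}
Let $|C|\ge2$. If $C$ is resonant, then $\tau^\pm(N)=2^{2^{\Theta(N)}}$. If $C$ consists of rational numbers and is not resonant, then $\tau^\pm(N)=2^{\Theta(N)}$.
\end{corollary}

\begin{proof}
In the first case, $\rho(s)=0$ for large $s$. In the second, let $d$ be a common denominator of $C$. A product of $k$ exponents differs from 1 by at least $d^{-k}$, so $\E^{-Ks}\le\rho(s)\le1$.
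\end{proof}

\begin{remark}[Starting Near the Limit]
For resonant $C$ with $|C|\ge2$, we can take $\Gamma=1$ and $k$ constant. The delay then persists near $x^*$. In the proof of Proposition~\ref{prop:slow}, $x^*$ coincides with $y(S)$ on the loop. Lowering the loop to $y(S-2q)$ moves the state by a bounded distance. The barrier shows that returning to $x_1\ge S-q$ takes at least $q/\Delta(S-2q)$ steps, which is again doubly exponential.
\end{remark}

\begin{remark}[Overshooting]
Partial balancing in \cite{BADR} also allows scalings that pass beyond the optimal factor while reducing $R$. Theorem~\ref{thm:main} does not cover these, but an exponential bound survives in the networks of the previous remark. Consider any sequence of single-neuron scalings that keeps $R\le R(0)$. By \eqref{eq:path}, a fixed positive combination of the $z_e$ on the cycle is zero. Since each is at most $Z$, each is at most $KZ$ in absolute value. Scaling neuron 1 changes $x_1$ and $z_{k\to1}$ by the same amount, which is therefore $O(\log N)$. Thus $2^{\Omega(N)}$ scalings are needed, even if they are chosen with knowledge of the whole network.
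\end{remark}

\section{Feedforward Networks: Delay in the Regularizer}

Theorem~\ref{thm:main} concerns relative accuracy, and its examples have very small weights in the limit. One may wonder whether a long delay can also affect the value of $R$. It can, in a network without cycles or skip connections.

\begin{theorem}{(Stalled Chain)}\label{thm:chain}
Let $C=\{a,b\}$ with $0<a<1<b$, and fix an integer $\kappa\ge2$ with $ba^{\kappa-1}<1$. Consider a chain of $n=\kappa m$ hidden neurons, of which the first $m$ have exponent $b$ and the others have exponent $a$. The first neuron receives $n$ inputs, the last feeds one output, and all the weights are 1. There is a constant $A=A(a,b,\kappa)$ such that, for large $m$, $R(x^*)\le A$, while every schedule has
\[
R(x)\ge(n/\E)^{1-1/b}
\]
throughout its first $b^m/(An)$ steps.
\end{theorem}

\begin{proof}
Number the neurons $1,\dots,n$, and put $x_0=x_{n+1}=0$. With $z_0=x_1$ and $z_i=x_{i+1}-c_ix_i$, we have $R=n\E^{z_0}+\sum_{i=1}^n\E^{z_i}$.

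To bound the minimum, let $\theta=(ba^{\kappa-1})^{1/\kappa}<1$ be the geometric mean of the exponents. They are nonincreasing along the chain, so $c_{i+1}\cdots c_n\le\theta^{n-i}$. Choose the state with $z_0=-\log n$ and $z_i=-(n-i)$ for $1\le i<n$. By \eqref{eq:path},
\[
z_n=-\sum_{i=0}^{n-1}(c_{i+1}\cdots c_n)z_i\le\sum_{l\ge1}l\theta^l.
\]
Hence $R(x^*)\le2+\exp(\theta/(1-\theta)^2)$.

For the lower bound we use another barrier. In a chain, $T$ is affine:
\[
(1+b)T_1(x)=\log(b/n)+x_2,\qquad(1+c_i)T_i(x)=\log c_i+x_{i+1}+c_{i-1}x_{i-1}\quad(i\ge2).
\]
Let $j=m+1$, $\mu=\log(1/a)/(1-a)\ge1$, and $y_i=-\mu\min\{n+1-i,\,n-m\}$. Then $T_i(y)\ge y_i$ for all $i\ne j$. For $i=1$, this holds because $b\mu(n-m)\ge n/2\ge\log n$. For $2\le i\le m$, it holds because $y_1=\dots=y_j$ and $\log b>0$. For $i>j$, the choice of $\mu$ gives equality. At the remaining neuron, $T_j(y)\ge y_j-\Delta$ with $\Delta=Kn$.

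Define a positive vector $\xi$ by $\xi_j=1$ and $\xi_{i+1}=c_i\xi_i$ for $1\le i<n$. The linear part of $T$ maps $\xi$ to a vector that is at most $\xi$, with equality away from the two ends. Thus $x\ge y-s\xi$ with $s\ge0$ implies
\[
T(x)\ge T(y)-s\xi\ge y-(s+\Delta)\xi.
\]
Initially $0\ge y$, so after $t$ steps $x_j\ge-\mu n-t\Delta$. This is at least $-b^m$ when $t\le b^m/(2\Delta)$ and $m$ is large.

Finally, $x_j=\sum_{i=0}^mb^{m-i}z_i$, where $z_0\le\log R-\log n$ and $z_i\le\log R$. So $x_j\ge-b^m$ implies $\log n-1\le(\sum_{i=0}^mb^{-i})\log R$. For $n\ge3$, this gives $\log R\ge(1-1/b)(\log n-1)$.
\end{proof}

\begin{remark}
The exponential order is the largest possible. For feedforward networks this follows from the upper bounds above. The Appendix shows that, under the basic stochastic algorithm, $R$ nears its minimum in exponential time in recurrent networks as well.
\end{remark}

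\section{Discussion}

\subsection{Theory}
The equations $I_i=c_iO_i$ say that the costs form a generalized flow, multiplied by $1/c_i$ at each neuron. Cycles of gain 1 are the familiar degenerate cycles of that subject \cite[Chapter 15]{AMO}. Such a cycle can be rescaled without changing any of its own costs, so only its connections to the rest of the network can move it. An amplifier makes these connections doubly exponentially weak. Without resonance, every cycle resists rescaling, to a degree measured by $\rho$. The strict convexity used in \cite{BADR} holds in all of these cases, and so cannot distinguish among them.

\subsection{Algorithms}
A natural stopping rule, used in the experiments of \cite{BADR}, is to check that each neuron is nearly balanced. With mixed exponents, this does not certify that the limit is near. In the basic example with $m=24$, start from $x^*$ and lower $x_u$ and $x_{u'}$ to $X_m/2$. Only $u$ and $v_m$ lose their balance, and each ratio $c_iO_i/I_i$ stays within a factor $1+\E^{-X_m/2}<1+10^{-299}$ of 1. Yet the cost of the exit connection is more than $10^{299}$ times its limit. The same difficulty faces a physical neuron that monitors only its own synapses. In contrast, admissible networks whose hidden neurons are all squared ReLUs converge in polynomially many rounds for every architecture, which is false for ReLUs.

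\subsection{Open Cases}
Our bounds are for the worst architecture, and do not describe typical trained networks. We have not optimized the polynomial in Theorem~\ref{thm:main}(1). For feedforward networks with several exponents, all at least 1 or all at most 1, we have only the exponential upper bound. It remains open whether polynomial time suffices there.

\section{Conclusion}
The convergence theorem for BiPU networks admits no general time bound better than doubly exponential, and a bound of that order holds for all admissible networks. For rational exponents, the worst-case time to approach the limiting scaling factors is polynomial, exponential or doubly exponential according to whether the exponents have neither, one or both of two properties: being mixed and being resonant.

\section*{Appendix: Convergence of the Regularizer}

We record the usual coordinate descent estimate; see \cite{AP} for much sharper results when $c=1$. For the basic stochastic algorithm on an admissible network, the expected value $\delta_t$ of $R(x)-R(x^*)$ after $t\ge1$ steps is at most $\E^{KN}/t$.

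Indeed, $R$ never increases, so \eqref{eq:level} and convexity give $R(x)-R(x^*)\le\E^{KN}\|\nabla R(x)\|_2$ at every step. Along coordinate $i$, the variable part of $R$ is $\psi(s)=I_i\E^s+O_i\E^{-c_is}$. Both $|\psi'(0)|$ and $\max_{|s|\le1}\psi''(s)$ are at most $L=KN$. Taking $s=-\psi'(0)/L$ shows that balancing $i$ lowers $R$ by at least $(\partial_iR)^2/(2L)$. Averaging over $i$ and using Jensen's inequality gives $\delta_{t+1}\le\delta_t-\E^{-KN}\delta_t^2$. Hence $1/\delta_t$ grows by at least $\E^{-KN}$ per step.

\end{document}
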